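# Online Nonstochastic Control with Unknown Convex Safety Constraints: Learnability and Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system whose convex safety constraints are unknown and are measured, with Gaussian noise, only at the points visited. An oblivious adversary chooses the costs and bounded disturbances. One strictly safe linear policy is given, and the benchmark is the best safe, strongly stable linear policy.

Fix a stabilizable system with at least two states and a nonzero input matrix. Fix also a linear space of $C^2$ functions that contains the quadratics and is closed under affine substitutions. We prove that all compact classes of convex constraints from this space can be learned safely with sublinear regret if and only if the system is controllable and no nonzero function in the space vanishes on an open set.

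For polynomial constraints of bounded degree on a controllable system, regret $\mathcal O(T^{2/3}\log^{1/3}T)$ is attainable with violation probability $1/T$. Every controllable system with at least two states has a class of half-space constraints for which this order is optimal. For polynomial constraints we also find the worst-case trade-off between regret and violation up to logarithmic factors, and we show that randomly perturbed disturbances allow safe $\tilde{\mathcal O}(\sqrt T)$ regret. Our algorithm is not computationally efficient.

## I. Introduction

In online nonstochastic control, a learner operates a linear system under arbitrary costs and bounded disturbances and competes with the best linear policy in hindsight [1]. Known safety constraints do not change the $\tilde{\mathcal O}(\sqrt T)$ regret rate. Li, Das and Li [2] proved this for affine constraints, and Jiang, Hutchinson and Alizadeh [3] proved it for general convex sets.

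Often the safe set is not known, and the controller only has a sensor that reports its current safety level. The authors of [3] close by proposing this problem: static, unknown constraints with limited feedback. Without dynamics the answer is favorable, since unknown linear constraints still allow $\tilde{\mathcal O}(\sqrt T)$ regret and no violations with high probability [5].

Disturbances change the answer. A safe controller must certify every state that the next disturbance *could* produce, but it measures only the state that *is* produced. The adversary can keep these apart indefinitely, so the learner has to extrapolate. We determine when this is possible and what it costs. Our results assume known dynamics, an oblivious adversary and a known strictly safe linear policy. The lower bounds exhibit a hard constraint class on every stabilizable system with at least two states and a nonzero input matrix.

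1. **Learnability (Theorem 2).** For the function spaces of Definition 3, all problems are safely learnable exactly when the system is controllable and the space has unique continuation. General smooth convex constraints can therefore force linear regret.
2. **Optimal regret (Theorem 3).** For polynomial constraints, including affine ones, the worst-case regret at violation probability $1/T$ has order $T^{2/3}\log^{1/3}T$ on controllable systems and order $T$ on the others.
3. **Trade-off (Theorem 4).** For polynomial constraints, a smaller regret $R\ge\sqrt T$ costs cumulative violation $T/R$ in the worst case, up to logarithmic factors.
4. **Random disturbances (Theorem 5).** For polynomial constraints, a small uniform random component in the disturbance restores safe $\tilde{\mathcal O}(\sqrt T)$ regret, with or without controllability.

**Related Work:** We discuss four lines of work and indicate what we borrow from them.

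*Online Control with Constraints:* The algorithms of [2], [3] are given the safe set. As in [3, Lemma 2], we create slack by mixing a policy with a strictly safe one. We steer toward simulated trajectories of candidate policies, following the counterfactual tracking method of Xu [11].

*Online Learning with Unknown Constraints:* For online convex optimization with unknown linear constraints, Chaudhary and Kalathil [4] obtain regret of order $T^{2/3}$ by exploring first. Hutchinson, Chen and Alizadeh [5] improve this to $\tilde{\mathcal O}(\sqrt T)$ by choosing optimistically and then scaling toward a safe point. We use both ideas, and we show that the improvement does not carry over to control. General function classes are studied in [6], and kernel models in [7]. None of these works has a disturbance acting between the decision and the constraint.

*Safe Adaptive Control:* The works [8], [9] learn unknown dynamics under known constraints. The closest impossibility result is due to Saligrama [10]. It gives linear oracle regret in particular systems with an unknown active constraint direction, by bounding the information available to a safe controller. Our lower bounds also compare two models. They apply to every system described above, hold against linear policies, and come with matching upper bounds.

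*Partial Monitoring:* The exponent $2/3$ is familiar from problems in which informative actions are costly [12]. Here the missing information concerns a state that the optimal policy never visits.

**Paper Overview:** Section II states the problem, and Section III recalls three tools. Section IV describes the algorithm. Section V contains the theorems and the lower-bound proofs. Section VI works through an example, and Section VII concludes. The remaining proofs are in the Appendix.

### A. Basic Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_M^2=v^\top Mv$. Vector inequalities are componentwise. We write $\mathbf e_i$ for a coordinate vector, $|E|$ for volume or cardinality, and $\operatorname{avg}_E$ for the average over $E$. The constants $c,C>0$, and those hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$, may depend on the problem and its dimensions but not on $T$. The symbol $\tilde{\mathcal O}$ also hides powers of $\log T$. All bounds are for sufficiently large $T$.

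## II. Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $w_t\in\mathcal W=\{w:\|w\|_\infty\le\bar w\}$. The learner knows $A$, $B$, $\bar w>0$ and the horizon $T$. We write $z_t=(x_t,u_t)$ and $A_K=A-BK$.

**Online Nonstochastic Control.** At step $t=0,\dots,T$, the learner sees $x_t$ and chooses $u_t$, possibly at random. It then sees the cost function $c_t$ and pays $c_t(z_t)$. The next state reveals $w_t$. The adversary is oblivious, meaning that it fixes all costs and disturbances before play.

**Definition 1 (Strong Stability [1]).** A gain $K$ is $(\kappa,\gamma)$-strongly stable, for $\kappa\ge1$ and $\gamma\in(0,1]$, if $A_K=QMQ^{-1}$ with $\|M\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. The set of these gains is $\mathcal S$.

Let $z_t^K=(x_t^K,u_t^K)$ be the trajectory of the policy $u=-Kx$. These trajectories are uniformly bounded over $\mathcal S$. Fix a known closed ball $\mathcal Z\subset\mathbb R^{n+m}$ about the origin, whose radius $D$ exceeds this bound by at least one.

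**Safety Constraints.** The constraint is an unknown function $g=(g^1,\dots,g^k):\mathcal Z\to\mathbb R^k$. Step $t$ is a *violation* unless $z_t\in\mathcal Z$ and $g(z_t)\le0$. If $z_t\in\mathcal Z$, the learner receives
$$y_t=g(z_t)+\xi_t$$
after acting, where the $\xi_t$ are independent standard Gaussian vectors. There is no measurement outside $\mathcal Z$.

**Assumption 1 (Costs).** Each $c_t$ is convex, and it is $1$-Lipschitz on $\mathcal Z$.

**Assumption 2 (Constraint Class).** The function $g$ belongs to a known class $\mathcal G$ that is compact in the uniform norm. Every component of every member is convex and $L$-Lipschitz on $\mathcal Z$, where $L\ge1$.

**Assumption 3 (Known Strictly Safe Policy).** The learner knows $K_{ss}\in\mathcal S$ and $\epsilon_*>0$ such that $g'(z_t^{K_{ss}})\le-\epsilon_*$ for all $g'\in\mathcal G$, all $t\ge0$ and all disturbances.

A *problem* on the system is a choice of $(\kappa,\gamma,\mathcal Z,\mathcal G,K_{ss})$ satisfying these assumptions. It does not depend on $T$. It is *polynomial of degree $p$* if all components of members of $\mathcal G$ are polynomials of degree at most $p$.

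**Performance Metric.** As in [3], let $\mathcal K(g)$ contain the gains $K\in\mathcal S$ with $g(z_t^K)\le0$ for all $t\le T$ and all disturbances. Define
$$\mathrm{Reg}_T=\sup\,\mathbb E\Big[\sum_{t=0}^Tc_t(z_t)-\inf_{K\in\mathcal K(g)}\sum_{t=0}^Tc_t(z_t^K)\Big],\qquad \mathrm{Vio}_T=\sup\,\mathbb E\sum_{t=0}^T\mathrm{vio}(z_t).$$
The suprema range over $g\in\mathcal G$, costs and disturbances. On $\mathcal Z$, the quantity $\mathrm{vio}(z)$ is $\max_ig^i(z)$ clipped to $[0,1]$. Outside $\mathcal Z$ it equals one.

**Definition 2 (Safe Learnability).** An algorithm is *$\delta$-safe* if, for every $g\in\mathcal G$ and all costs and disturbances, the probability of any violation is at most $\delta$. A problem is *safely learnable* if there are $(1/T)$-safe algorithms with $\mathrm{Reg}_T=o(T)$.

**Definition 3 (Constraint Model).** A *constraint model* is a linear space $\mathcal F\subseteq C^2(\mathbb R^{n+m})$ with two properties. It contains all polynomials of degree at most two, and it is closed under composition with affine self-maps of $\mathbb R^{n+m}$, including singular ones. It has *unique continuation* if no nonzero member vanishes on a nonempty open set. A problem is *in $\mathcal F$* if all components of members of $\mathcal G$ are restrictions of functions in $\mathcal F$.

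The polynomials of degree at most $p$, for $p\ge2$, and the real-analytic functions are models with unique continuation. The models $C^2$ and $C^\infty$ lack it.

## III. Preliminaries

We use the following known results.

**Proposition 1 (Perturbed Leader [13]).** Let $\mathcal N$ be a finite set with fixed losses $\ell_t:\mathcal N\to[0,1]$. Draw independent exponential variables $\zeta_K$ of mean $\rho$. Let the *leader* $\hat K_t$ minimize $\sum_{s<t}\ell_s(K)-\zeta_K$. Then $\Pr(\hat K_{t+1}\ne\hat K_t)\le1/\rho$ and $\mathbb E\max_K\zeta_K\le\rho(1+\log|\mathcal N|)$. For every realization, every $t$ and every $K\in\mathcal N$,
$$\sum_{s\le t}\big(\ell_s(\hat K_s)-\ell_s(K)\big)\le\max_{K'}\zeta_{K'}+|\{s\le t:\hat K_{s+1}\ne\hat K_s\}|.$$

**Proposition 2 (Determinant Doubling [14, Lemmas 11 and 12]).** Let $\phi_t\in\mathbb R^d$ satisfy $\|\phi_t\|\le1$, and let $\Sigma_t=I+\sum_{s<t}\phi_s\phi_s^\top$. Start a phase at time zero. Start a new one whenever $\det\Sigma_t$ exceeds twice its value at the start of the current phase. Let $\tau(t)$ be the start of the phase containing $t$. Then there are $\mathcal O(d\log T)$ phases, and
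$$\sum_{t\le T}\|\phi_t\|^2_{\Sigma_{\tau(t)}^{-1}}=\mathcal O(d\log T).$$

**Proposition 3 (Remez Inequality [15]).** Let $S\subset\mathbb R^d$ be a convex body, and let $E\subseteq S$ have positive volume. Every polynomial $Q$ of degree at most $p$ satisfies $\sup_S|Q|\le(4d|S|/|E|)^p\sup_E|Q|$.

By Markov's inequality, $|Q|\le2\operatorname{avg}_E|Q|$ on at least half of $E$. Hence
$$\sup_S|Q|\le2\,(8d|S|/|E|)^p\operatorname{avg}_E|Q|.\tag{1}$$

## IV. The PL-ABZ Algorithm

All our upper bounds come from one algorithm, Perturbed Leader with Adaptive Buffer Zones (PL-ABZ). It selects a policy that might be safe, mixes it with $K_{ss}$, and changes the mixture gradually. For $\nu\in[0,1]$, put
$$z_t^{K,\nu}=(x_t^{K,\nu},u_t^{K,\nu})=(1-\nu)z_t^K+\nu z_t^{K_{ss}}.$$
This is a trajectory of the system, and the learner can compute it from past disturbances. Let $\mathcal R(K,\nu)$ be the set of its values over all $t\le T$ and all disturbances. For every $g'\in\mathcal G$, convexity gives
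$$K\in\mathcal K(g')\quad\Longrightarrow\quad g'\le-\nu\epsilon_*\ \text{ on }\mathcal R(K,\nu).\tag{2}$$

**Constructing the Candidate Policy Set:**

We use least-squares confidence sets, as in [16]. Let $\mathcal G_\alpha\subseteq\mathcal G$ be a smallest $\alpha$-net in the uniform norm. Let $\hat g_t$ minimize $\sum_{s<t}\|y_s-g'(z_s)\|^2$ over $g'\in\mathcal G_\alpha$, and define
$$\mathcal C_t=\Big\{g'\in\mathcal G:\sum_{s<t}\|g'(z_s)-\hat g_t(z_s)\|^2\le\beta_t\Big\},\qquad\beta_t=3t\alpha^2+16\log(2T|\mathcal G_\alpha|).$$
Its *width* at $z$ is $\mathrm{wid}_t(z)=\sup_{g',g''\in\mathcal C_t}\|g'(z)-g''(z)\|$.

The algorithm runs in phases. In a phase starting at time $\tau$, the candidate set $\mathcal N$ is a maximal $(1/T)$-separated subset of $\bigcup_{g'\in\mathcal C_\tau}\mathcal K(g')$. It is nonempty, and $\log|\mathcal N|=\mathcal O(\log T)$. A fresh perturbed leader runs on $\mathcal N$ with losses
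$$\ell_t(K)=\big(c_t(z_t^K)-c_t(0)+D\big)/(2D)\in[0,1].$$

**Constructing the Buffer Zone:**

Call $(K,\nu)$ *certified for $g'$* if $g'\le-\nu\epsilon_*/2$ on $\mathcal R(K,\nu)$. Each candidate receives a buffer $\nu(K)$ by one of two rules.

- The *cautious rule* takes the least $\nu\in[1/T,1]$ for which $(K,\nu)$ is certified for all of $\mathcal C_\tau$. This exists by continuity, since $\nu=1$ qualifies.
- The *fixed rule* takes $\nu(K)=R/T$, for a parameter $R\in[\sqrt T,T]$.

The *request* at step $t$ is $(\hat K_t,\hat\nu_t)$, where $\hat K_t$ is the leader and $\hat\nu_t=\nu(\hat K_t)$.

**Moving Between Policies:**

The controller holds a pair $(K_t,\nu_t)$. Let $h>0$ be the constant of Lemma 3 in Appendix A. The pair is updated as follows.

- If $K_{t-1}=\hat K_t$, keep the gain and let $\nu_t$ be the point of $[e^{-h}\nu_{t-1},e^h\nu_{t-1}]$ closest to $\hat\nu_t$.
- If $K_{t-1}\ne\hat K_t$ and $\nu_{t-1}<1$, keep the gain and set $\nu_t=\min\{1,e^h\nu_{t-1}\}$.
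- If $K_{t-1}\ne\hat K_t$ and $\nu_{t-1}=1$, set $(K_t,\nu_t)=(\hat K_t,1)$.

The buffer changes at a speed proportional to its size, so it can absorb the resulting tracking error. With a probing signal $\eta_t$, the input is
$$u_t=u_t^{K_t,\nu_t}-K_{ss}\big(x_t-x_t^{K_t,\nu_t}\big)+\eta_t.\tag{3}$$

> **Algorithm 1: PL-ABZ**
>
> **Input:** probing length $N$, resolution $\alpha$, scale $\rho\in[1,T]$, a buffer rule, and a phase rule whose first phase starts at time $N$.
>
> Set $(K_{-1},\nu_{-1})=(K_{ss},1)$. For $t=0,\dots,T$:
>
> 1. If $t<N$, request $(K_{ss},1)$ and draw $\eta_t$ uniformly from the ball of radius $h$.
> 2. If $t\ge N$, set $\eta_t=0$. If a phase starts, rebuild the candidates and buffers and restart the perturbed leader. Request $(\hat K_t,\hat\nu_t)$.
> 3. Update $(K_t,\nu_t)$ and apply (3).
> 4. Record $c_t$, $y_t$ and $w_t$.

## V. Theoretical Result

We state the safety guarantee first. The learnability criterion and the regret rates follow.

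### A. Safety Result

**Theorem 1.** On every problem, PL-ABZ with the cautious rule is $(1/T)$-safe, for any choice of its other inputs.

The proof is in Appendix B.

### B. Regret Analysis

Call the system *nontrivial* if $(A,B)$ is stabilizable, $n\ge2$ and $B\ne0$.

**Theorem 2 (Learnability).** Fix a nontrivial system and a constraint model $\mathcal F$. The following are equivalent.

1. Every problem in $\mathcal F$ is safely learnable.
2. The pair $(A,B)$ is controllable and $\mathcal F$ has unique continuation.

If the second statement fails, there are a constant $\delta_0>0$ and a problem in $\mathcal F$, with a single state constraint, on which every $\delta_0$-safe algorithm has regret $\Omega(T)$. When only unique continuation fails, this holds even if the learner receives exact values and gradients of $g$ at the points it visits.

**Theorem 3 (Optimal Regret).**

(a) On a controllable system, every polynomial problem has a $(1/T)$-safe algorithm with $\mathrm{Reg}_T=\mathcal O(T^{2/3}\log^{1/3}T)$.

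(b) Every nontrivial system has a problem with a single affine state constraint on which, for all $\delta\in(0,1/2]$, every $\delta$-safe algorithm satisfies
$$\mathrm{Reg}_T\ge\begin{cases}c\min\{T,\ T^{2/3}\log^{1/3}(1/\delta)\}&\text{if }(A,B)\text{ is controllable},\\ cT&\text{otherwise}.\end{cases}$$

**Theorem 4 (Regret and Violation).**

(a) For every polynomial problem and every $R\in[\sqrt T,T]$, some algorithm has $\mathrm{Reg}_T=\mathcal O(R\log^2T)$ and $\mathrm{Vio}_T=\mathcal O((T/R)\log^2T)$.

(b) For the problem of Theorem 3(b), there is $c>0$ with the following property. Let $R\ge\sqrt{T\log T}$, with $R\le cT^{2/3}$ if the system is controllable and $R\le cT$ otherwise. Then every algorithm with $\mathrm{Reg}_T\le R$ has $\mathrm{Vio}_T\ge cT/R$.

On controllable systems this trade-off has a jump. At regret $cT^{2/3}$ the violation must still have order $T^{1/3}$. An additional factor of order $\log^{1/3}T$ in regret removes all violations with high probability.

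**Theorem 5 (Perturbed Disturbances).** Suppose $w_t=(1-\sigma)w_t'+\sigma w_t''$ with $\sigma\in(0,1]$. Here the adversary fixes $w_t'\in\mathcal W$, and the $w_t''$ are independent and uniform on $\mathcal W$. Every polynomial problem of degree $p$ has a $(1/T)$-safe algorithm with expected regret $\tilde{\mathcal O}(\sigma^{-p}\sqrt T)$. The algorithm does not need to know $\sigma$, and the system need not be controllable.

**Corollary 1 (Entire Constraints).** Let the system be controllable. Suppose the members of $\mathcal G$ extend to entire functions that are uniformly bounded on each compact subset of $\mathbb C^{n+m}$. Then a $(1/T)$-safe algorithm has regret $\mathcal O(T^{2/3+\varepsilon})$ for every $\varepsilon>0$.

Corollary 1 covers classes of bounded norm for a Gaussian kernel. The space of a Matérn kernel on $\mathcal Z$ contains the restrictions of all smooth functions. It therefore contains the unlearnable class that Theorem 2 gives for $\mathcal F=C^\infty$. The choice of kernel can thus decide whether safe learning is possible.

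### C. Proof of Theorem 2

We need two lemmas, both proved in Appendix C. For $r>0$, define
$$|f|_r=\min_E\big(\operatorname{avg}_E\|f\|^2\big)^{1/2},$$
where $E$ ranges over the balls of radius $r$ contained in $\mathcal Z$. The *extrapolation modulus* of $\mathcal G$ is
$$\omega_r(s)=\sup\Big\{\sup_{\mathcal Z}\|g'-g''\|:\ g',g''\in\mathcal G,\ |g'-g''|_r\le s\Big\}.$$

**Lemma 1 (Probing).** For every problem on a controllable system there is $r>0$ with the following property. With the cautious rule, one phase, $\rho=\sqrt T$ and $n+1\le N\le T$, PL-ABZ has
$$\mathrm{Reg}_T=\mathcal O\Big(N+\sqrt T\log T+T\,\omega_r\big(C\sqrt{\beta_N/N}\big)\Big).$$

The second lemma provides a policy whose worst-case state can be kept one disturbance away.

**Lemma 2 (Hidden Worst Case).** On every nontrivial system there are stabilizing gains $K_0,K_1$, with closed loops $A_0,A_1$, nonzero vectors $\theta,a,v$, a number $\lambda\in(0,1)$, and points $w^\circ,w^\dagger\in\mathcal W$ such that:

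1. $\theta^\top A_0=0$, $\ \theta^\top A_1=a^\top$ and $a^\top A_1=\lambda a^\top$.
2. Over $\mathcal W$, the point $w^\circ$ maximizes $a^\top w$ and the point $w^\dagger$ maximizes $\theta^\top w$. Also $v^\top(w^\dagger-w^\circ)=1$.
3. If $(A,B)$ is not controllable, then $v^\top A^jB=0$ for all $j\ge0$.
4. If $(A,B)$ is controllable, then $\theta$ has no zero entry, $a^\top w^\dagger\le0$, and $\|A_1^j\|\le C\lambda^j$.

Put $b=\bar w\|\theta\|_1+\bar w\|a\|_1/(1-\lambda)$. By item 1, for all times and disturbances,
$$\theta^\top x_t^{K_0}\le\bar w\|\theta\|_1<b,\qquad\theta^\top x_t^{K_1}\le b.\tag{4}$$

All our lower bounds share the following setup. Choose $\kappa,\gamma$ so that $K_0,K_1\in\mathcal S$, which is possible for any two stabilizing gains. Fix any admissible $\mathcal Z$, and take
$$K_{ss}=K_0,\qquad c_t(x,u)=\|x-x_t^{K_1}\|.$$
This cost depends only on $w_0,\dots,w_{t-1}$. Write $x_t^+=Ax_t+Bu_t$ and $d_t=x_t-x_t^{K_1}$. Then
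$$d_{t+1}=x_t^+-A_1x_t^{K_1}\tag{5}$$
is determined before $w_t$. Whenever $K_1$ is safe, the regret equals $\mathbb E\sum_t\|d_t\|$.

*Proof of Theorem 2.* **Sufficiency.** We claim that $\omega_r(s)\to0$ as $s\to0$. Otherwise, compactness of $\mathcal G$ and of the set of ball centers gives two distinct members of $\mathcal G$ that agree on a ball. This contradicts unique continuation.

Take $N=\lceil T^{2/3}\rceil$, and let $\alpha\to0$ slowly enough that $|\mathcal G_\alpha|\le T$. Then $\beta_N/N\to0$. Lemma 1 and Theorem 1 show that the problem is safely learnable.

**Necessity.** The uncontrollable case follows from Theorem 3(b), proved below. Assume therefore that the system is controllable and that $\mathcal F$ lacks unique continuation.

We construct a ball and a slightly dented ball that a safe learner cannot distinguish. A constant disturbance would not hide the dent, because the learner could approach it at a random time with little risk. We use random disturbances to prevent this.

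*Step 1: the ball.* The compact set $\mathcal P=\sum_{j\ge0}A_1^j\mathcal W$ contains all states of $K_1$, and $\max_{\mathcal P}\theta^\top x=b$. For small $\mu>0$, let $\hat x$ maximize $\theta^\top x+\mu\|x\|^2$ over $\mathcal P$, with value $b_\mu\ge b$. Put $\hat\theta=\theta+2\mu\hat x$ and
$$g_0(x)=\theta^\top x+\mu\|x\|^2-b_\mu=\hat\theta^\top(x-\hat x)+\mu\|x-\hat x\|^2.\tag{6}$$
The gain $K_1$ is safe for $g_0$. By (4), $K_0$ is strictly safe when $\mu$ is small.

By (6), $\hat x$ is the unique maximizer of $\hat\theta^\top x$ over $\mathcal P$. Thus $\hat x=\sum_{j\ge0}A_1^j\hat w_j$, where $\hat w_j$ is a vertex of $\mathcal W$ maximizing $\hat\theta^\top A_1^jw$.

For small $\mu$, the entries of $\hat\theta$ have the same nonzero signs as those of $\theta$. Hence $w^\dagger$ is the unique maximizer of $\hat\theta^\top w$, and $\hat w_0=w^\dagger$. Items 1 and 4 of Lemma 2 give
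$$\lambda^{1-j}\hat\theta^\top A_1^j=a^\top+\mathcal O(\mu)\quad\text{uniformly in }j\ge1.$$
Since $a^\top w^\dagger\le0<a^\top w^\circ$, a small enough $\mu$ ensures that $\hat w_j\ne w^\dagger$ for all $j\ge1$. Fix such a $\mu$.

*Step 2: the disturbances.* Because $n\ge2$, two edges of $\mathcal W$ meet at $w^\dagger$. Choose distinct points $w',w''$ on these edges with $\hat\theta^\top w'=\hat\theta^\top w''$. Take them so close to $w^\dagger$ that this common value is positive and exceeds the value at every vertex other than $w^\dagger$.

Let $\mathcal W'$ consist of $w'$, $w''$ and all vertices except $w^\dagger$. Draw the $w_t$ independently and uniformly from $\mathcal W'$. Guarantees that hold for each fixed sequence also hold on average over this draw.

Put $\Gamma=\mu\|w'-w''\|^2/4$. We claim that
$$g_0\le0\text{ on }x^++\mathcal W'\quad\Longrightarrow\quad\hat\theta^\top(x-\hat x)\le-\Gamma\ \text{ for all }x\in x^++\mathcal W'.\tag{7}$$
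Indeed, one of $x^++w'$ and $x^++w''$ lies at distance at least $\|w'-w''\|/2$ from $\hat x$. Equation (6) gives the bound at that point, which maximizes $\hat\theta^\top x$ over $x^++\mathcal W'$.

Since $\mathcal W'\subseteq\mathcal P$, we may apply (7) with $x^+=0$. As $\hat\theta^\top w'>0$, the bound also holds at the initial state $x_0=0$.

*Step 3: the dent.* Take a nonzero $F\in\mathcal F$ that vanishes on an open set. Restrict it to a line running from that set to a point where $F\ne0$. The restriction vanishes on an interval $[s_0,s_1]$ with $s_0<s_1$, and it is nonzero at points $s_2>s_1$ arbitrarily close to $s_1$.

Fix $M>\max_{\mathcal Z}|\hat\theta^\top(x-\hat x)|$. Reparametrize the line affinely so that $-\Gamma/2$ corresponds to $s_1$ and $0$ corresponds to $s_2$. If $s_2$ is close enough to $s_1$, rescaling the values gives a $C^2$ function $\psi$ with
$$\psi=0\ \text{ on }[-M,-\Gamma/2],\qquad\psi(0)=1.$$
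Define
$$g_1(x)=g_0(x)+\Delta\,\psi\big(\hat\theta^\top(x-\hat x)\big).$$
Definition 3 gives $g_0,g_1\in\mathcal F$. Fix $\Delta>0$ so small that $g_1$ is convex on $\mathcal Z$ and $K_0$ remains strictly safe. Then $\mathcal G=\{g_0,g_1\}$ defines a problem in $\mathcal F$.

*Step 4: the two runs coincide.* Run a $\delta$-safe algorithm under $g_0$ and under $g_1$, with the same disturbances, measurement noise and internal randomness.

In the $g_0$ run, consider the first $t<T$ at which the premise of (7) fails for $x_t^+$. A violation follows with conditional probability at least $1/|\mathcal W'|$. Such a time therefore exists with probability at most $|\mathcal W'|\delta$.

If no such time exists, (7) shows that $g_0=g_1$ near every measured point. The two runs then coincide, even with exact values and gradients.

*Step 5: the regret.* Since $g_1(\hat x)=\Delta$, there is $\varrho>0$ such that $g_1>0$ within distance $2\varrho$ of $\hat x$. Choose a constant integer $J$ so that, for $t\ge J$, the event
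$$F_t=\{w_{t-j}=\hat w_j\text{ for }1\le j\le J\}$$
implies $\|A_1x_t^{K_1}+w^\dagger-\hat x\|\le\varrho$. By Step 1, each of these $\hat w_j$ belongs to $\mathcal W'$, so $\Pr(F_t)=|\mathcal W'|^{-J}$.

Suppose $F_t$ holds and $\|d_{t+1}\|\le\varrho$. By (5), replacing $w_t$ with $w^\dagger$ would cause a violation under $g_1$. This replacement does not affect $u_0,\dots,u_t$, and the algorithm is $\delta$-safe on the modified sequences. The joint event therefore has probability at most $\delta$ in the $g_1$ run.

By Step 4, in the $g_0$ run,
$$\Pr(\|d_{t+1}\|>\varrho)\ge|\mathcal W'|^{-J}-(1+|\mathcal W'|)\delta,\qquad J\le t<T.$$
For a small constant $\delta=\delta_0$, the right side is a positive constant. Summing over $t$ gives $\mathrm{Reg}_T=\Omega(T)$. ∎

### D. Proof of Theorems 3(b) and 4(b)

We keep Lemma 2 and the setup that follows it. Define
$$x^*=(I-A_1)^{-1}w^\circ,\qquad x^\dagger=A_1x^*+w^\dagger=x^*+w^\dagger-w^\circ.$$
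The constant disturbance $w^\circ$ drives $K_1$ toward $x^*$, and a single disturbance $w^\dagger$ moves it from there to $x^\dagger$. Items 1 and 2 of Lemma 2 give $\theta^\top x^\dagger=b$.

Let $\mathcal G$ consist of the affine functions
$$g_\Delta(x)=\theta^\top x-b+\Delta\,v^\top(x-x^*),\qquad0\le\Delta\le\Delta_0.$$
By (4), Assumption 3 holds for a small constant $\Delta_0\le1$, and $K_1\in\mathcal K(g_0)$. All these functions agree at $x^*$, while $g_\Delta(x^\dagger)=\Delta$.

Suppose $\mathrm{Reg}_T\le R$ with $R\ge1$, and set $\Delta=40LR/T$. If $\Delta>\Delta_0$, then $R=\Omega(T)$. In that case Theorem 3(b) holds, and a small $c$ excludes it from Theorem 4(b). Assume therefore that $\Delta\le\Delta_0$.

Independently at each step, let $w_t=w^\dagger$ with probability $\pi$, and let $w_t=w^\circ$ otherwise. Call the first outcome a *strike*. Let $\mathbb P_0$ and $\mathbb P_\Delta$ be the laws of the interaction under $g_0$ and $g_\Delta$. The regret bound gives $\mathbb E_0\sum_t\|d_t\|\le R$.

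*Low regret exposes the learner.* Define
$$E_t=\{\|x_t^++w^\dagger-x^\dagger\|\le\Delta/(2L)\}.$$
This event is independent of $w_t$. On $E_t$, a strike gives $g_\Delta(x_{t+1})\ge\Delta/2$. By (5),
$$x_t^++w^\dagger-x^\dagger=d_{t+1}+A_1(x_t^{K_1}-x^*).$$
Since $\Delta\ge1/T$, there is $J=\mathcal O(\log T)$ such that the last term has norm at most $\Delta/(4L)$ after $J$ consecutive steps without a strike. If $\pi\le1/(20J)$, Markov's inequality gives
$$\sum_{t<T}\mathbb P_0(E_t^c)\le J+\pi JT+4LR/\Delta\le T/5.\tag{8}$$

*Low regret yields little information.* The chain rule for Gaussian observations gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)=\frac{\Delta^2}2\,\mathbb E_0\!\sum_{t:\,z_t\in\mathcal Z}\!\big(v^\top(x_t-x^*)\big)^2\le C\Delta^2\,\mathbb E_0\sum_t\big(|v^\top d_t|+\|x_t^{K_1}-x^*\|\big).$$
Stability of $A_1$ gives $\mathbb E\sum_t\|x_t^{K_1}-x^*\|\le C(1+\pi T)$. The vector $d_t$ lies in the reachable subspace, so $v^\top d_t=0$ in the uncontrollable case. Put $\chi=1$ if the system is controllable and $\chi=0$ otherwise. Then
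$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)\le C(R/T)^2(1+\pi T+\chi R).\tag{9}$$

*Theorem 3(b).* Take $\pi=0$. By (8), some $t<T$ has $\mathbb P_0(E_t)\ge4/5$. Safety on the sequence with a single strike at time $t$ gives $\mathbb P_\Delta(E_t)\le\delta$. Data processing yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)\ge\tfrac45\log\tfrac4{5\delta}+\tfrac15\log\tfrac15\ge0.07\log(1/\delta)$$
for $\delta\le1/2$. By (9), $(R/T)^2(1+\chi R)\ge c\log(1/\delta)$. This gives both cases of the claim.

*Theorem 4(b).* Take $\pi=c'T/R^2$. Since $R^2\ge T\log T$, a small constant $c'$ ensures $\pi\le1/(20J)$. For small $c$ and $c'$, the right side of (9) is at most $0.18$. Pinsker's inequality then bounds the total variation distance by $0.3$, and (8) gives $\sum_{t<T}\mathbb P_\Delta(E_t)\ge T/2$. Hence
$$\mathrm{Vio}_T\ge\frac T2\cdot\pi\cdot\frac\Delta2=10Lc'\,\frac TR.\qquad∎$$

## VI. Worked Example

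Consider $x_{t+1}=u_t+w_t$ in the plane, with $\bar w=1$ and the constraint
$$x^{(1)}+\Delta x^{(2)}\le2,\qquad0\le\Delta\le1/2.$$
Only the coefficient $\Delta$ is unknown. The policy $u=0$ has margin at least $1/2$. The policy $u=(x^{(1)}/2,0)$ is safe when $\Delta=0$.

Under the disturbance $w^\circ=(1,0)$, the second policy approaches $x^*=(2,0)$. Its measurements contain no information about $\Delta$. Yet one disturbance $w^\dagger=(1,1)$ at $x^*$ would produce $x^\dagger=(2,1)$ and violate the constraint by $\Delta$.

A safe learner has two options. It can stay a distance of order $\Delta$ from $x^*$, at total cost of order $\Delta T$. Or it can move the second coordinate to measure $\Delta$, at cost of order $\Delta^{-2}$. At $\Delta=T^{-1/3}$ both cost $T^{2/3}$. The proof in Section V-D applies with $\theta=\mathbf e_1$, $a=\mathbf e_1/2$ and $v=\mathbf e_2$, since it does not use item 4 of Lemma 2.

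If the second actuator is removed, the learner cannot make the measurement, and regret is linear. If the disturbances are randomly perturbed, they move the second coordinate for free, and Theorem 5 applies.

## VII. Conclusion

We have answered the question about unknown constraints raised in [3], for noisy constraint values and an oblivious adversary. On every nontrivial system, a constraint model is safely learnable exactly under controllability and unique continuation. Already for one affine constraint, the $\sqrt T$ rate is unattainable in the worst case.

The lower bounds identify a hard problem on each system, and particular problems may be easier. They do not cover $n=1$. The upper bounds do not cover adaptive adversaries, who could cancel the probing signal. PL-ABZ enumerates a net of gains, and we have not optimized the dependence on dimension. Finding efficient algorithms with these guarantees remains open.

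## Appendix

### A. Supporting Lemmas

Let $H=\lceil C_H\log T\rceil$ for a sufficiently large constant $C_H$. Call step $t$ *settled* if the steps $t-H,\dots,t$ lie in one phase and have the same request.

**Lemma 3 (Tracking).** For a small enough constant $h>0$, PL-ABZ always has $z_t\in\mathcal Z$ and
$$g'(z_t)\le g'(z_t^{K_t,\nu_t})+\nu_t\epsilon_*/2\qquad\text{for all }g'\in\mathcal G.\tag{10}$$
At a settled step, $(K_t,\nu_t)=(\hat K_t,\hat\nu_t)$ and $\|z_t-z_t^{K_t,\nu_t}\|\le1/T$.

*Proof.* Take $h\le\gamma/2$, and put $e_t=x_t-x_t^{K_t,\nu_t}$. Then $e_0=0$, and (3) gives
$$e_{t+1}=A_{K_{ss}}e_t+B\eta_t+\big(x_{t+1}^{K_t,\nu_t}-x_{t+1}^{K_{t+1},\nu_{t+1}}\big).$$
The gain changes only when both buffers equal one, and then the last term vanishes. Otherwise that term has norm at most $2D|\nu_{t+1}-\nu_t|\le4Dh\nu_t$. Probing occurs only when $\nu_t=1$, so $\|\eta_t\|\le h\nu_t$.

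Since $\nu_{t-j}\le e^{hj}\nu_t$,
$$\|e_t\|\le\kappa^2(4D+\|B\|)\,h\nu_t\sum_{j\ge1}(1-\gamma)^{j-1}e^{\gamma j/2}\le Ch\nu_t,$$
with $C$ independent of $h$. For small $h$, it follows that
$$\|z_t-z_t^{K_t,\nu_t}\|\le(1+\kappa)\|e_t\|+\|\eta_t\|\le\nu_t\min\{1,\epsilon_*/(2L)\}.$$
This proves $z_t\in\mathcal Z$ and (10).

All buffers are at least $1/T$. A constant request is therefore reached within $2\lceil h^{-1}\log T\rceil+1$ steps. Afterward $e_{t+1}=A_{K_{ss}}e_t$, and a further $\mathcal O(\log T)$ steps give the last claim. ∎

**Lemma 4 (Confidence).** With probability at least $1-1/T$, we have $g\in\mathcal C_t$ for all $t\le T$.

*Proof.* For $g'\in\mathcal G_\alpha$, put
$$S_t(g')=\sum_{s<t}\|(g'-g)(z_s)\|^2,\qquad M_t(g')=\sum_{s<t}\langle\xi_s,(g'-g)(z_s)\rangle.$$
The processes $\exp(\pm M_t/2-S_t/8)$ are martingales with mean one. Let $\iota=\log(2T|\mathcal G_\alpha|)$. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $|M_t|\le S_t/4+2\iota$ for all $t$ and all $g'\in\mathcal G_\alpha$.

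The squared loss of $g'$ minus that of $g$ equals $S_t-2M_t$. It thus lies between $S_t/2-4\iota$ and $3S_t/2+4\iota$. Comparing $\hat g_t$ with a net point within $\alpha$ of $g$ gives $S_t(\hat g_t)\le3t\alpha^2+16\iota=\beta_t$. ∎

**Lemma 5 (Buffer Size).** Under the cautious rule, each candidate in a phase starting at $\tau$ satisfies
$$\nu(K)\le\frac1T+\frac2{\epsilon_*}\sup_{z\in\mathcal R(K,\nu(K))}\mathrm{wid}_\tau(z).$$

*Proof.* Consider the supremum of $g'^i(z)+\nu\epsilon_*/2$ over $g'\in\mathcal C_\tau$, components $i$, and $z\in\mathcal R(K,\nu)$. It is a Lipschitz function of $\nu$. If $\nu(K)>1/T$, minimality forces it to equal zero at $\nu(K)$. By (2), some $g''\in\mathcal C_\tau$ is at most $-\nu(K)\epsilon_*$ on the same set. The supremum of the width is therefore at least $\nu(K)\epsilon_*/2$. ∎

**Lemma 6 (Regret Decomposition).** Suppose there are always at most $P$ phases, and let $U$ be the number of unsettled steps. Then
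$$\mathbb EU=\mathcal O\big(N+P(T/\rho)\log T\big).$$
For each constraint and each sequence of costs and disturbances, the expected regret is
$$\mathcal O\Big(N+P(\rho+T/\rho)\log T+\mathbb E\sum_{t\ge N}\hat\nu_t\Big).$$

*Proof.* Condition on the history at the start of a phase. Its candidates and all their future losses are then fixed. Imagine running its perturbed leader until time $T$. By Proposition 1, the expected number of leader changes is $\mathcal O(T/\rho)$, and the expected largest perturbation is $\mathcal O(\rho\log T)$.

The last inequality of Proposition 1 holds for every realization and every end time. It therefore applies even when the end of the phase depends on the leaders. The expected regret of the leaders against the best candidate of the phase is thus $\mathcal O(\rho\log T+T/\rho)$.

Each phase start or leader change creates at most $H$ unsettled steps. This proves the bound on $\mathbb EU$.

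On the event of Lemma 4, every $K\in\mathcal K(g)$ lies within $1/T$ of some candidate $K'$ in each phase. The identity
$$x_{t+1}^K-x_{t+1}^{K'}=A_K(x_t^K-x_t^{K'})+B(K'-K)x_t^{K'}$$
gives $\|z_t^K-z_t^{K'}\|=\mathcal O(1/T)$. Passing to candidates therefore costs $\mathcal O(1)$ in total. The complementary event also contributes $\mathcal O(1)$ in expectation.

Finally, Lemma 3 bounds $c_t(z_t)-c_t(z_t^{\hat K_t})$ by $2D\hat\nu_t+1/T$ at settled steps. Every other step, including a probing step, adds at most $2D$. Summing these terms proves the claim. ∎

### B. Proofs related to Theorem 1

Certification is preserved when the buffer grows. Indeed, if $\nu'=(1-s)\nu+s$ with $s\in[0,1]$, then
$$z_t^{K,\nu'}=(1-s)z_t^{K,\nu}+sz_t^{K_{ss}}.$$
If $(K,\nu)$ is certified for $g$, convexity bounds $g$ at this point by $-(1-s)\nu\epsilon_*/2-s\epsilon_*\le-\nu'\epsilon_*/2$. Also, every pair $(K,1)$ is certified.

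On the event of Lemma 4, every cautious request is certified for $g$. We show by induction that every held pair is certified too. In the first update case, $\nu_t\ge\min\{\nu_{t-1},\hat\nu_t\}$, and both buffers are certified with the same gain. In the second case the buffer grows. In the third it equals one.

Inequality (10) now gives $g(z_t)\le0$ for all $t$. ∎

### C. Proofs related to Theorem 2

**Proof of Lemma 1.** Divide the probing period into complete blocks of $n+1$ steps, and let $t$ be the last step of a block. The disturbances are fixed. Conditionally on the earlier blocks, $z_t$ is therefore a constant plus
$$(e,\,-K_{ss}e+\eta_t),\qquad e=\sum_{j=1}^nA_{K_{ss}}^{j-1}B\eta_{t-j}.$$
By controllability, this is a surjective linear function of $(\eta_{t-n},\dots,\eta_t)$. The probes have constant positive density near zero. Hence the conditional law of $z_t$ dominates $c_1$ times the uniform law on a ball of radius $r$, for constants $c_1,r>0$. This ball lies in $\mathcal Z$ by Lemma 3.

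Let $f$ be a difference of two members of $\mathcal G_\alpha$, and let $M>0$ bound $\|g'-g''\|^2$ on $\mathcal Z$ for all $g',g''\in\mathcal G$. The variable $X=\|f(z_t)\|^2$ lies in $[0,M]$ and has conditional mean at least $c_1|f|_r^2$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$\mathbb E[e^{-X/M}\mid\text{earlier blocks}]\le\exp\big(-c_1|f|_r^2/(2M)\big).$$
Multiply over blocks, and apply Markov's inequality and a union bound. With probability at least $1-1/T$, all such $f$ satisfy
$$\sum_{t<N}\|f(z_t)\|^2\ge\frac{c_1}2\Big\lfloor\frac N{n+1}\Big\rfloor|f|_r^2-M\log(T|\mathcal G_\alpha|^2).\tag{11}$$

Now let $g',g''\in\mathcal C_N$, so that $\sum_{t<N}\|(g'-g'')(z_t)\|^2\le4\beta_N$. Approximate $g'-g''$ within $2\alpha$ by a difference $f$ of net points. The left side of (11) is at most $8\beta_N+8N\alpha^2$. Therefore
$$|g'-g''|_r\le|f|_r+2\alpha\le C\sqrt{\beta_N/N}.$$
It follows that $\mathrm{wid}_N\le\omega_r(C\sqrt{\beta_N/N})$ on $\mathcal Z$. Lemmas 5 and 6 complete the proof, with the failure event contributing $\mathcal O(1)$. ∎

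**Proof of Lemma 2.** Let $\mathcal V\ne\{0\}$ be the reachable subspace. Feedback preserves $\mathcal V$ and does not change the induced map on $\mathbb R^n/\mathcal V$. That map is stable by stabilizability.

The eigenvalues on $\mathcal V$ can be assigned by feedback [17]. Choose a closed loop $\hat A$ whose eigenvalues on $\mathcal V$ are $1/2,0,\dots,0$ if $\dim\mathcal V\ge2$, and $0$ if $\dim\mathcal V=1$.

There is a vector $\theta$ that annihilates $\hat A\mathcal V$ but not $\mathcal V$. Since $\mathcal V=\operatorname{range}B+\hat A\mathcal V$, some $q\in\operatorname{range}B$ has $\theta^\top q=1$. In each case below we adjust $\theta$, keeping $\theta^\top q=1$, and then set
$$A_0=\hat A-q\theta^\top\hat A,\qquad A_1=A_0+qa^\top.$$
These are closed loops with $\theta^\top A_0=0$ and $\theta^\top A_1=a^\top$. If $a^\top A_0=\lambda_0a^\top$, then item 1 holds with $\lambda=\lambda_0+a^\top q$. In item 2 it suffices to obtain $v^\top(w^\dagger-w^\circ)>0$ and then rescale $v$.

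*Case 1: $\mathcal V=\mathbb R^n$.* Perturb $\theta$ slightly so that it has no zero entry. This determines $w^\dagger$. The matrix $A_0$ is close to $\hat A$, so it has a simple real eigenvalue $\lambda_0$ near $1/2$, and its other eigenvalues are near zero.

Let $a$ be a short left eigenvector for $\lambda_0$, with its sign chosen so that $a^\top w^\dagger\le0$. Then $A_1$ is also close to $\hat A$. Its eigenvalue $\lambda$ is simple and strictly dominant, which gives stability and item 4. Take any maximizer $w^\circ$ of $a^\top w$, and take $v=-a$.

*Case 2: $2\le\dim\mathcal V<n$.* Take a nonzero $v\perp\mathcal V$. Add to $\theta$ a multiple of $v$ so large that $\theta_i$ has the sign of $v_i$ whenever $v_i\ne0$. Any maximizer $w^\dagger$ of $\theta^\top w$ then has $v^\top w^\dagger>0$.

We still have $\theta\perp\hat A\mathcal V$, so $A_0=\hat A$ on $\mathcal V$. Thus $A_0$ is stable and has eigenvalue $1/2$. Let $a$ be a short left eigenvector for it. Then $A_1$ is stable and $\lambda\in(0,1)$. Replacing $a$ by $-a$ allows us to replace $w^\circ$ by $-w^\circ$, so we can arrange $v^\top w^\circ\le0$.

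*Case 3: $\dim\mathcal V=1$.* Here $\hat Aq=0$. Choose $i$ with $q_i\ne0$ and choose $j\ne i$. Take $\theta=\mathbf e_i/q_i$ and $a=\theta/2$, so that $\lambda_0=0$ and $\lambda=1/2$. On $\mathcal V$, the maps $A_0$ and $A_1$ have eigenvalues $0$ and $1/2$, respectively. Both are therefore stable. Finally, take
$$v=\mathbf e_j-(q_j/q_i)\mathbf e_i,\qquad w^\circ=\bar w\operatorname{sign}(q_i)\,\mathbf e_i,\qquad w^\dagger=w^\circ+\bar w\,\mathbf e_j.$$
Then $v\perp\mathcal V$ and $v^\top(w^\dagger-w^\circ)=\bar w>0$. ∎

### D. Proofs related to Theorems 3–5

Throughout this subsection $\alpha=1/T$. In a polynomial problem, $\mathcal G$ is a bounded subset of a finite-dimensional space, so $\beta_t=\mathcal O(\log T)$.

**Proof of Theorem 3(a).** Apply (1) to each component, with $S=\mathcal Z$ and $E$ a ball of radius $r$. This gives $\omega_r(s)\le Cs$. By Lemma 1,
$$\mathrm{Reg}_T=\mathcal O\big(N+\sqrt T\log T+T\sqrt{\log T/N}\big).$$
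Take $N=\lceil T^{2/3}\log^{1/3}T\rceil$. Safety follows from Theorem 1. ∎

**Proof of Corollary 1.** Fix $\Lambda>1$. By Cauchy's estimates, the Taylor polynomials of degree $p$ approximate the members of $\mathcal G$ on $\mathcal Z$ within $C_\Lambda\Lambda^{-p}$. Taking $p=\mathcal O(\log T)$ shows that $\log|\mathcal G_{1/T}|$ is at most a power of $\log T$.

Applying (1) to the Taylor polynomial of a difference gives
$$\omega_r(s)\le C'_\Lambda C_0^p(s+\Lambda^{-p}),$$
where $C_0$ does not depend on $\Lambda$ or $p$. For $s<1$, the choice $p=\lceil\log(1/s)/\log\Lambda\rceil$ gives $\omega_r(s)=\mathcal O(s^{1-\log C_0/\log\Lambda})$. Apply Lemma 1 and Theorem 1 with $N=\lceil T^{2/3}\rceil$, and take $\Lambda$ large. ∎

For the last two proofs, let $\phi(z)$ be the vector of monomials of degree at most $p$, scaled so that $\|\phi\|\le1$ on $\mathcal Z$. Take $N=0$, and use the phases of Proposition 2 with $\phi_t=\phi(z_t)$. There are $P=\mathcal O(\log T)$ phases.

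Each component of a difference of two members of $\mathcal C_\tau$ has the form $\vartheta^\top\phi$, with $\|\vartheta\|_{\Sigma_\tau}^2\le\|\vartheta\|^2+4\beta_\tau=\mathcal O(\log T)$. By Cauchy–Schwarz,
$$\mathrm{wid}_\tau(z)\le C\sqrt{\log T}\,\|\phi(z)\|_{\Sigma_\tau^{-1}}.\tag{12}$$

**Proof of Theorem 4(a).** Use the fixed rule $\nu=R/T$ and take $\rho=R$. Since $T/R\le R$, Lemma 6 gives regret $\mathcal O(R\log^2T)$ and $\mathbb EU=\mathcal O((T/R)\log^2T)$.

At a settled step, the leader belongs to $\mathcal K(g')$ for some $g'\in\mathcal C_{\tau(t)}$. By (2) and (10), $g'(z_t)\le-\nu\epsilon_*/2$. On the event of Lemma 4, therefore,
$$g(z_t)\le\mathrm{wid}_{\tau(t)}(z_t)-\frac{\nu\epsilon_*}2\le\frac{\mathrm{wid}_{\tau(t)}(z_t)^2}{2\nu\epsilon_*}.$$
By (12) and Proposition 2, the right side sums to $\mathcal O((T/R)\log^2T)$. Each unsettled step adds at most one. The failure event adds $\mathcal O(1)$ in expectation. ∎

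**Proof of Theorem 5.** Use the cautious rule and $\rho=\sqrt T$. Theorem 1 and Lemma 6 hold conditionally on the disturbances. They give safety and $\mathbb EU=\tilde{\mathcal O}(\sqrt T)$. It remains to bound $\mathbb E\sum_t\hat\nu_t$.

Fix $t\le T-H$, and let $\mathbb E_t$ condition on the history up to the request $(K,\nu)=(\hat K_t,\hat\nu_t)$. Put $\Sigma=\Sigma_{\tau(t)}$. For $\mathbf w\in\mathcal W^H$, let $Z(\mathbf w)$ be the value of $z_H^{K,\nu}$ under the disturbances $\mathbf w$. The map $Z$ is linear.

By strong stability and the choice of $H$, every point of $\mathcal R(K,\nu)$ is within $1/T$ of $Z(\mathcal W^H)$. Likewise, $z_{t+H}^{K,\nu}$ is within $1/T$ of $Z(w_t,\dots,w_{t+H-1})$. Conditionally on the history, this block of disturbances is uniform on a subcube $S\subseteq\mathcal W^H$ with side ratio $\sigma$.

Let $Q$ be a polynomial of degree at most $p$ on $\mathcal W^H$. A segment from the center of $S$ to any point of $\mathcal W^H$ has at least a fraction $\sigma/2$ of its length inside $S$. Apply Proposition 3 on that segment, and then apply (1) with $E=S$. This gives
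$$\sup_{\mathcal W^H}|Q|\le(8/\sigma)^p\sup_S|Q|\le2(64nH/\sigma)^p\operatorname{avg}_S|Q|.$$

Use this for $Q=e^\top\Sigma^{-1/2}\phi(Z(\cdot))$, where $e$ ranges over unit vectors. The function $z\mapsto\|\phi(z)\|_{\Sigma^{-1}}$ is $\mathcal O(1)$-Lipschitz on $\mathcal Z$, because $\Sigma\succeq I$. Hence
$$\sup_{z\in\mathcal R(K,\nu)}\|\phi(z)\|_{\Sigma^{-1}}\le C(H/\sigma)^p\Big(\mathbb E_t\|\phi(z_{t+H}^{K,\nu})\|_{\Sigma^{-1}}+\frac1T\Big).\tag{13}$$

If step $t+H$ is settled, it has the same request and phase as step $t$. By Lemma 3, the norm inside the expectation is then at most $\|\phi_{t+H}\|_{\Sigma_{\tau(t+H)}^{-1}}+C/T$. Otherwise it is at most one.

Combine Lemma 5, (12) and (13), and sum over $t$. Bounding each of the last $H$ buffers by one, we obtain
$$\mathbb E\sum_t\hat\nu_t\le H+C\sqrt{\log T}\,(H/\sigma)^p\Big(1+\mathbb EU+\mathbb E\sum_t\|\phi_t\|_{\Sigma_{\tau(t)}^{-1}}\Big).$$
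The last sum is $\mathcal O(\sqrt{T\log T})$ by Cauchy–Schwarz and Proposition 2. Thus $\mathbb E\sum_t\hat\nu_t=\tilde{\mathcal O}(\sigma^{-p}\sqrt T)$, and Lemma 6 completes the proof. ∎
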